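# The Information Region of Peer-to-Peer Video Conferencing and the Cost of Layered Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Multi-rate peer-to-peer conferencing systems encode each video in layers and route the layers on trees of depth at most two. We ask how much better an arbitrary scheme can do, if it may use multiple descriptions, transcode at relays, mix different videos and interact over any number of hops. We assume independent sources and a noiseless full mesh in which uplinks are the only bottlenecks. We first prove that the rates at which the peers acquire information about the sources, under any scheme, are matched by two-hop routing. For memoryless finite-alphabet sources this determines the region of information rates, and the distortion region under logarithmic loss. We then prove that layered routing can give every receiver at least 4/5 of the information rate it has under any given scheme, and that 4/5 is best possible. Under squared error, for sources of finite variance, it can also give every receiver its rate-distortion rate less half a bit per sample. For memoryless Gaussian sources, ideal layered coding therefore comes within 3.02 dB of any scheme at all receivers simultaneously, whatever the number of peers. One concave program of polynomial size finds a receiver ordering that meets the 4/5 guarantee.

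## I. INTRODUCTION AND MOTIVATION

The participants of a peer-to-peer (P2P) video conference share their uplinks, and they want each other's videos at different qualities. Ponec, Sengupta, Chen, Li and Chou [1] proposed an architecture for this setting. Each source orders its receivers, encodes its video in layers, and sends each layer on trees of depth one or two. They showed that network coding within a layer does not improve on these trees.

That result compares ways of carrying layers. A user cares about picture quality, and layers are only one way to provide it. Consider a source and two relays, each with uplink 1, and two large-screen receivers with no uplink. For the large screens to get rate 1, the source must send a different half of its stream to each relay. With layers, the relays cannot both use the half they forward, since they would need a common base layer. With multiple description coding (MDC), they can.

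Layering thus has a cost. Other schemes might gain still more, by requantizing at relays or by sending mixtures of videos. The natural question is how far the architecture of [1] is from the best possible conferencing system. We answer it in the uplink-constrained model of [1], for independent sources.

- **The Information Region:** For any scheme, the mutual information rates between sources and receivers lie in the polytope $\mathcal T$ of rates delivered by two-hop routing. The bound is exact for memoryless finite-alphabet sources (Theorem 2).
- **A Tight Factor of 4/5:** The layered region $\mathcal B$ contains $\frac45\mathcal T$ (Theorem 3). No larger constant is valid, even for Gaussian sources under squared error.
- **A Half-bit Gap:** Under squared error and finite variance, layered routing need lose no more than half a bit per sample at any receiver, with no extra bandwidth (Theorem 4). For memoryless Gaussian sources this is less than 3.02 dB of peak signal-to-noise ratio (PSNR). The Gaussian region, suitably scaled, tends to $\mathcal T$ at low rates and to $\mathcal B$ at high rates (Corollary 2).
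- **Receiver Ordering:** The region $\mathcal B$ is not convex, but one concave program finds an ordering with the 4/5 guarantee. For logarithmic utilities, sorting the receivers by utility coefficient as in [1] has a 3/4 guarantee, provided that every peer may relay every layer (Theorem 5).

The guarantees concern the bit rates that layered routing delivers. They become guarantees on distortion for successively refinable sources [9]. We do not model the overhead of practical scalable codecs.

### A. Related Work

Earlier optimality results for this network concern fixed messages that each receiver decodes in full. Routing is optimal for a single multicast [2], [3]. Sengupta *et al.* [4] proved it optimal against coding across sources when the receiver sets are pairwise identical or disjoint. The closest result is that of Karagöz, Yavuz, Ho and Effros [5], who proved it optimal against arbitrary coding across the layers of one source. These results do not bound schemes in which receivers hold partial, non-nested knowledge of a source. Kurdoglu, Liu and Wang [6] compare layering numerically with one specific alternative, receiver partitioning.

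Sarshar and Wu [7] formulated joint network-source coding for general networks and obtained achievable regions by routing multiple descriptions. Tian, Chen, Diggavi and Shamai [8] showed that, in general networks, successive refinement loses at most half a bit per additional receiver of a source under squared error. Their layers are carried by an optimal channel code, which is left unspecified. Theorem 4 is particular to P2P networks. It uses only two-hop routing, and its per-receiver loss does not depend on the number of receivers.

We borrow three techniques. Noisy copies of the source as auxiliary variables go back to Ozarow [10], and the half-bit estimate for such copies appears in [8], [11]. Lemma 2 follows a transcript in time order, as is standard in interactive communication [12], [13]. Lemma 3 is the greedy formula for the Lovász extension [14]. The main new step is the potential argument of Theorem 1, which lets the order of conditioning on the sources change as the peers are scanned by price.

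### B. Structure of the Paper

Section II defines the schemes and regions. Section III bounds what an arbitrary scheme can deliver. Section IV compares layered coding with that bound, and Section V treats the receiver ordering. Section VI concludes.

## II. PROBLEM STATEMENT

Table I collects the notation. Logarithms have base 2. For a vector $\beta$ and a set $R$, we write $\beta(R)=\sum_{r\in R}\beta_r$.

**TABLE I. KEY NOTATION**

| Notation | Definition |
|---|---|
| $N$, $C_v$ | set of peers, uplink capacity of peer $v$ |
| $X_s$, $V_r$ | source block of $s$, final view of $r$ |
| $\iota_r^s$, $\rho_r^s$ | information rate and rate-distortion rate of $r$ for source $s$ |
| $\mathcal T$, $\mathcal B$ | tree region, layered region |
| $p_v$, $p_0$ | price of the uplink of $v$, smallest price |
| $c_s(R)$ | price of the cheapest tree from $s$ that reaches $R$ |
| $\Lambda_s(x^s)$ | price of delivering rates $x^s$ in layers |

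### A. Conferencing Schemes

Each peer $s$ has a block $X_s$ of $n$ source samples and private randomness $Q_s$. All these variables are mutually independent, although samples within a block may be dependent. A peer without video has constant $X_s$.

A *scheme* is a finite sequence of messages. Each message has a predetermined sender, a single predetermined recipient and a finite alphabet. Its content is any function of the sender's source, randomness and previously received messages. The logarithms of the alphabet sizes of the messages sent by $v$ sum to at most $nC_v$.

The *view* $V_r$ consists of $X_r$, $Q_r$ and all messages that $r$ receives. For $r\ne s$, the *information rate* is

$$\iota_r^s=\tfrac1n I(X_s;V_r).$$

Suppose $r$ reconstructs $X_s$ from $V_r$ with expected distortion at most $D_r^s$, under some distortion measure $d$. Its *rate-distortion rate* is

$$\rho_r^s=\tfrac1n\inf\{I(X_s;\hat X):\ \mathbb E\,d(X_s,\hat X)\le D_r^s\}.$$

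For a memoryless source and an additive distortion measure, this is the rate an ideal single-layer codec needs for the same quality. Data processing gives $\rho\le\iota$.

### B. Tree Region and Layered Region

A *depth-1 tree* of $s$ sends data directly to a nonempty set $R\subseteq N\setminus\{s\}$. A *depth-2 tree* sends it to a relay $h\in R$, which forwards it to $R\setminus\{h\}$. We write $m\in s$ if $m$ is a tree of $s$, and $R(m)$ for the set it reaches, including the relay. Tree rates $\xi_m\ge0$ are *feasible* if every peer $v$ uploads at most $C_v$, counting each copy sent.

Given $h_s\in[0,\infty]$ for each source, the **tree region** $\mathcal T(C,\mathbf h)$ is the set of $x\ge0$ for which some feasible $\xi$ satisfies

$$x_r^s\le\sum_{m\in s:\ r\in R(m)}\xi_m,\qquad \sum_{m\in s}\xi_m\le h_s\qquad\text{for all } s,\ r\ne s. \tag{1}$$

We write $\mathcal T(C)$ when every $h_s$ is infinite. In this region a peer is credited with every bit it receives.

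For layering, number the receivers of $s$ so that $x_1^s\ge\dots\ge x_{|N|-1}^s$, and set $x_{|N|}^s=0$ and $G_j=\{1,\dots,j\}$. Layer $j$ has rate $x_j^s-x_{j+1}^s$ and must be divided among trees $m\in s$ with $R(m)\supseteq G_j$. The **layered region** $\mathcal B(C)$ is the set of $x\ge 0$ for which this can be done for all sources together with feasible tree rates.

This is the region $\mathcal B$ of [1], taken over all orderings. We let every peer relay every layer, and do not apply the pruning rule of [1, Lemma 1]. Clearly $\mathcal B(C)\subseteq\mathcal T(C)$.

### C. Prices

Give uplink $v$ a price $p_v\ge0$ per bit. Put $p_0=\min_v p_v$ and $u_v=p_v-p_0$. Let $c_s(R)$ be the least price of a tree of $s$ that reaches all of $R$, with $c_s(\emptyset)=0$.

For nonempty $R$, direct delivery costs $|R|p_s$. A relay $h$ in $R$ costs $p_s+(|R|-1)p_h$, and one outside $R$ costs $p_s+|R|p_h$. Hence

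$$c_s(R)=|R|p_0+u_s+e(R),\qquad e(R)=\min\{(|R|-1)\mu(R),\ p_0\}, \tag{2}$$

where $\mu(R)=\min_{v\in R\cup\{s\}}u_v$. For nonnegative vectors $\beta$ and $x^s$ indexed by $N\setminus\{s\}$, define

$$\alpha_s(\beta)=\max_{R\subseteq N\setminus\{s\}}\big(\beta(R)-c_s(R)\big),$$

$$\Lambda_s(x^s)=\sum_j c_s(G_j)(x_j^s-x_{j+1}^s)=\int_0^\infty c_s(\{r:x_r^s>\tau\})\,d\tau .$$

The function $\alpha_s$ is nondecreasing, and $\alpha_s(0)=0$.

**Lemma 1:** Let $x\ge0$.

(a) $x\in\mathcal T(C,\mathbf h)$ if and only if $\sum_s\beta^s\cdot x^s\le p\cdot C+\sum_s\alpha_s(\beta^s)h_s$ for all $p,\beta\ge0$, with $0\cdot\infty=0$.

(b) $x\in\mathcal B(C)$ if and only if $\sum_s\Lambda_s(x^s)\le p\cdot C$ for all $p\ge0$.

*Proof:* For fixed $x$, each membership is a linear feasibility problem in the tree rates, so Farkas' lemma applies. In (a), attach multipliers $p$ to the uplink constraints, and $\beta^s,\alpha_s\ge0$ to the two constraints in (1). The dual condition is that $\beta^s(R(m))-\alpha_s$ is at most the price of $m$ for every $m\in s$. The least such $\alpha_s$ is $\alpha_s(\beta^s)$. In (b), the largest admissible multiplier of layer $j$ is $c_s(G_j)$. ∎

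In particular, both regions are closed, and both are preserved when coordinates are decreased.

## III. WHAT AN ARBITRARY SCHEME CAN DELIVER

Fix a scheme. The pair $(X_v,Q_v)$ determines a table $W_v$ that lists what $v$ would send after each possible history of received messages. The tables are independent and finite-valued, and $W=(W_v)_{v\in N}$ determines every message. Let $Z_v$ consist of $W_v$ and the messages that $v$ receives. A set used as a subscript denotes a tuple, as in $Z_B$.

Suppose $(X_s,Q_s,Y)$ is independent of the other peers' sources and randomness, and let $r\ne s$. Given $W_r$, the pair $(X_r,Q_r)$ is independent of $(Y,W)$. Therefore

$$I(Y;V_r)=I(Y;Z_r). \tag{3}$$

### A. A Cut Inequality

**Lemma 2:** For every $B\subseteq N$,

$$\sum_{v\in N}H(Z_v\mid Z_B)\le nC(N\setminus B)+H(W)+H(W_B)-2H(Z_B).$$

*Proof:* Put $A=N\setminus B$. Let $L(A,\cdot)$ be the number of bits sent from $A$ to the indicated recipients. For $v\in A$, let $\Pi_v$ list in time order the messages exchanged between $v$ and $B$. Expand $H(\Pi_v)$ by the chain rule in that order. Let $f_v$ be the sum of the terms for messages from $B$ to $v$, and $g_v$ the sum of the remaining terms. Then $g_v$ is at most the number of bits that $v$ sends to $B$.

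Now expand $H(Z_v)$, starting with $W_v$ and continuing in time order. When a message from $B$ arrives, the conditioning determines the earlier part of $\Pi_v$. Thus $H(Z_v)\le H(W_v)+L(A,v)+f_v$. Each of $Z_v$ and $Z_B$ determines $\Pi_v$, so

$$H(Z_v\mid Z_B)\le H(Z_v)-H(\Pi_v)\le H(W_v)+L(A,v)-g_v .$$

Next, $Z_B$ is equivalent to $W_B$ together with the messages from $A$ to $B$. Expand its entropy in the same way. When a message from $v$ arrives, the conditioning again determines the earlier part of $\Pi_v$. Hence $H(Z_B)-H(W_B)\le\sum_{v\in A}g_v$. Combining the two bounds,

$$\sum_{v\in A}H(Z_v\mid Z_B)+2\big(H(Z_B)-H(W_B)\big)\le H(W_A)+L(A,A)+\sum_{v\in A}g_v\le H(W_A)+nC(A).$$

The terms with $v\in B$ vanish, and $H(W)=H(W_A)+H(W_B)$. ∎

### B. Weighted Information

Give each peer $s$ a finite *chain* $Y_{s,1},Y_{s,2},\dots$ of auxiliary variables, such that the groups $(X_s,Q_s,Y_{s,1},Y_{s,2},\dots)$ are independent across $s$. Call $i=(s,j)$ an *item*, with owner $s(i)=s$. For finite-valued $Z$, define

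$$\Delta_i(Z)=I(Z;Y_{s,j}\mid Y_{s,1},\dots,Y_{s,j-1}).$$

A set of items is *closed* if it consists of an initial part of each chain. A vector $a\ge0$ on the items is *admissible* if it is nonincreasing along each chain. For admissible $a$, put

$$F_Z(a)=\int_0^\infty I\big(Z;Y_{\{i:\,a_i>t\}}\big)\,dt .$$

**Lemma 3:** Suppose the chain of each $s$ ends with $W_s$, and let $Z$ be a function of $W$.

(a) $I(Z;Y_P)\ge\sum_{i\in P}\Delta_i(Z)$ for every closed $P$.

(b) On admissible vectors, $F_Z$ is nondecreasing, positively homogeneous and superadditive. Moreover $F_Z(a+\mathbf 1)=F_Z(a)+H(Z)$.

(c) $F_W(a)=\sum_i a_i\Delta_i(W_{s(i)})$.

*Proof:* Take a total order of the items that respects each chain. Let $E_i$ be the set of items before $i$, and put $\ell_i=I(Z;Y_i\mid Y_{E_i})$. These numbers are nonnegative and sum to $H(Z)$.

Let $P$ be closed and $i\in P$. No item of $E_i\setminus P$ is owned by $s(i)$. Hence $Y_{E_i\setminus P}$ is independent of $Y_i$ given $Y_{E_i\cap P}$, and

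$$\ell_i=I(Z,Y_{E_i\setminus P};Y_i\mid Y_{E_i\cap P})\ge I(Z;Y_i\mid Y_{E_i\cap P}). \tag{4}$$

Summing gives $\ell(P)\ge I(Z;Y_P)$, with equality if the order lists $P$ first. Applying (4) to the closed set formed by $i$ and its chain predecessors gives $\ell_i\ge\Delta_i(Z)$. These two facts prove (a).

They also give $a\cdot\ell=\int_0^\infty\ell(\{i:a_i>t\})\,dt\ge F_Z(a)$, with equality for an order that sorts $a$ decreasingly. So $F_Z(a)$ is the minimum of $a\cdot\ell$ over the chain-respecting orders, which proves (b). Part (c) holds because $I(W;Y_P)$ splits over the independent groups. ∎

### C. The Price Inequality

In the next theorem, $\beta_r^i$ is a reward to peer $r$ for each bit that it learns about item $i$.

**Theorem 1:** Take any scheme, any chains as above and any prices $p\ge0$. For each item $i$, let $\beta^i\ge0$ be a vector indexed by $N\setminus\{s(i)\}$, with $\beta^{(s,1)}\ge\beta^{(s,2)}\ge\cdots$ for every $s$. Then

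$$\sum_i\sum_{r\ne s(i)}\beta_r^i\,\Delta_i(Z_r)\ \le\ n\,p\cdot C+\sum_i\alpha_{s(i)}(\beta^i)\,\Delta_i(W_{s(i)}). \tag{5}$$

*Proof:* Append $W_s$ to the chain of $s$ with zero rewards. This changes neither side of (5). Lemma 3 now applies, and $\sum_{i:\,s(i)=s}\Delta_i(W_s)=H(W_s)$.

Number the peers $1,\dots,\nu$ so that $p_1\le\dots\le p_\nu$, and write $[v]=\{1,\dots,v\}$. Choose $T$ larger than all prices and rewards. Extend each reward vector by $\beta^i_{s(i)}=T$. For $0\le t<T$, define

$$B_t=\{v:p_v\le t\},\qquad P_v(t)=\{i:\beta_v^i>t\},\qquad \omega_i(t)=|\{r\ne s(i):\beta_r^i>t\}| .$$

The set $P_v(t)$ is closed and contains all items of $v$. The vector $\omega(t)$ is admissible, and the indicator vectors of the sets $P_v(t)$ sum to $\omega(t)+\mathbf 1$.

*Step 1: one price level.* Fix $t$ and $v$, and write $B=B_t$ and $P=P_v(t)$. Put $\eta_v(t)=H(Z_v\mid Z_B,Y_P)\ge 0$. Lemma 3(a) and the chain rule give

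$$H(W_v)+\sum_{i\in P:\ s(i)\ne v}\Delta_i(Z_v)\le I(Z_v;Y_P)\le I(Z_B;Y_P)+H(Z_v\mid Z_B)-\eta_v(t).$$

We sum this over $v$. By Lemma 3(b),

$$\sum_v I(Z_B;Y_{P_v(t)})\le F_{Z_B}(\omega(t)+\mathbf 1)=F_{Z_B}(\omega(t))+H(Z_B).$$

Lemma 2 bounds $\sum_vH(Z_v\mid Z_B)$, and the terms $H(W)$ cancel. With $\phi(t)=F_{Z_{B_t}}(\omega(t))-H(Z_{B_t})$, we obtain

$$\sum_i\ \sum_{r\ne s(i):\ \beta_r^i>t}\Delta_i(Z_r)\le nC(N\setminus B_t)+H(W_{B_t})+\phi(t)-\sum_v\eta_v(t).$$

Integrating over $[0,T)$ shows that the left side of (5) is at most

$$n\,p\cdot C+\sum_s(T-p_s)H(W_s)+\Phi,\qquad \Phi=\int_0^T\Big(\phi(t)-\sum_v\eta_v(t)\Big)dt. \tag{6}$$

*Step 2: a potential.* For $p_1\le t\le T$, define

$$a_i(t)=\max_{h:\ p_h\le t}\Big(\min\{\beta_h^i,p_h\}+\int_{p_h}^t\omega_i(\tau)\,d\tau\Big).$$

The vector $a(t)$ is admissible, and it satisfies

$$a(t')\ge a(t)+\int_t^{t'}\omega(\tau)\,d\tau\quad(t\le t'),\qquad a_i(p_v)\ge\min\{\beta_v^i,p_v\}. \tag{7}$$

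Let

$$\Psi_v(t)=F_{Z_{[v]}}(a(t))-tH(Z_{[v]}),$$

so that $\Psi_0=0$. Set $p_{\nu+1}=T$.

For $p_v\le t<p_{v+1}$ we have $B_t=[v]$. Since $\omega$ is a step function, the first part of (7) and Lemma 3(b) give

$$\Psi_v(p_{v+1})-\Psi_v(p_v)\ge\int_{p_v}^{p_{v+1}}\phi(t)\,dt. \tag{8}$$

Next we add peer $v$ at level $p_v$. Write $O(t)=\{i:a_i(p_v)>t\}$. For $t<p_v$, the second part of (7) gives $O(t)\supseteq P_v(t)$, and we also have $[v-1]\supseteq B_t$. Therefore

$$\begin{aligned}
\Psi_v(p_v)-\Psi_{v-1}(p_v)&=\int_0^\infty I(Z_v;Y_{O(t)}\mid Z_{[v-1]})\,dt-p_vH(Z_v\mid Z_{[v-1]})\\
&\ge-\int_0^{p_v}H(Z_v\mid Z_{[v-1]},Y_{O(t)})\,dt\ \ge\ -\int_0^{T}\eta_v(t)\,dt .
\end{aligned}\tag{9}$$

On $[0,p_1)$ the set $B_t$ is empty, so $\phi=0$ there. Summing (8) and (9) over $v$ gives $\Phi\le\Psi_\nu(T)$. Since $Z_N$ and $W$ determine each other, Lemma 3(c) yields

$$\Phi\le\sum_i a_i(T)\Delta_i(W_{s(i)})-T\,H(W). \tag{10}$$

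*Step 3: the final weights.* Fix an item $i$, and write $s=s(i)$ and $\beta=\beta^i$. Then

$$a_i(T)=\max_h\Big(\min\{\beta_h,p_h\}+\sum_{r\ne s}(\beta_r-p_h)^+\Big).$$

For $h=s$, the expression equals $p_s+\beta(R)-|R|p_s$ with $R=\{r\ne s:\beta_r>p_s\}$. Direct delivery gives $c_s(R)\le|R|p_s$.

For $h\ne s$, it equals $\beta(R)-(|R|-1)p_h$ with $R=\{h\}\cup\{r\ne s:\beta_r>p_h\}$. Relaying through $h$ gives $c_s(R)\le p_s+(|R|-1)p_h$.

In both cases the expression is at most $p_s+\beta(R)-c_s(R)$. Hence $a_i(T)\le p_s+\alpha_s(\beta^i)$. Substitute this into (10), and (10) into (6). All multiples of $H(W_s)$ cancel, which leaves (5). ∎

### D. The Information Region

**Theorem 2:** Let $h_s=H(X_s)/n$ if $X_s$ is discrete, and $h_s=\infty$ otherwise. Every scheme satisfies $\iota\in\mathcal T(C,\mathbf h)$. Conversely, suppose the sources are memoryless with finite alphabets. Then for every $x\in\mathcal T(C,\mathbf h)$ and $\epsilon>0$, some scheme that only forwards compressed data on depth-1 and depth-2 trees has $\iota_r^s\ge x_r^s-\epsilon$ for all $r\ne s$.

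*Proof:* Apply Theorem 1 with the one-item chains $Y_{s,1}=X_s$. By (3), $\Delta_{(s,1)}(Z_r)=n\iota_r^s$. Also $\Delta_{(s,1)}(W_s)\le nh_s$. So (5) gives the condition of Lemma 1(a).

For the converse, take $\xi$ as in (1) and a small $\delta>0$. Sources with $h_s=0$ send nothing. For the others, assign to the trees $m\in s$ disjoint sub-blocks of $\lfloor(1-\delta)n\xi_m/h_s\rfloor$ samples. Compress the sub-block of $m$ to $\lfloor n\xi_m\rfloor$ bits and send it on $m$. The decoding error probability tends to zero, so Fano's inequality gives $\liminf_n\iota_r^s\ge(1-\delta)x_r^s$. ∎

Under *logarithmic loss* [15], a receiver outputs a distribution for each sample. It pays minus the logarithm of the probability that it gave to the true symbol.

**Corollary 1:** For independent memoryless finite-alphabet sources, per-sample logarithmic losses $D_r^s$ are asymptotically achievable if and only if $\big((h_s-D_r^s)^+\big)_{r\ne s}\in\mathcal T(C,\mathbf h)$.

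*Proof:* The expected loss per sample is at least $H(X_s\mid V_r)/n=h_s-\iota_r^s$, which proves necessity. For sufficiency, use the scheme above. For a sample that it was not sent, the receiver outputs the prior. For a decoded sample, it puts mass $1-\delta$ on the decoded symbol and spreads the rest uniformly. Let $n\to\infty$ and then $\delta\to0$. ∎

## IV. THE COST OF LAYERED CODING

In Lemmas 4 and 5 we fix the prices, a source $s$ and any numbering of its receivers. We write $c=c_s$ and $e_j=e(G_j)$. Note that $e_1=0$ and that $\mu(G_j)$ is nonincreasing in $j$.

### A. A Tight Multiplicative Bound

**Lemma 4:** There is a vector $\beta\ge0$ with $\beta(G_j)\ge c(G_j)$ for all $j$ and $\beta(R)\le\frac54c(R)$ for all $R$.

*Proof:* Let $\bar e_j=\max(e_1,\dots,e_j)$. Put $b_1=u_s$, $b_j=\bar e_j-\bar e_{j-1}$ for $j\ge2$, and $\beta_j=p_0+b_j$. By (2),

$$\beta(G_j)=jp_0+u_s+\bar e_j\ge c(G_j).$$

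For $j\ge2$ we have $e_{j-1}\ge\min\{(j-2)\mu(G_j),p_0\}$. It follows that

$$b_j\le(e_j-e_{j-1})^+\le\mu(G_j)\le\min\{u_s,u_1,u_j\},\qquad\sum_{j\ge2}b_j\le p_0. \tag{11}$$

Hence every set $R$ of size $k\ge1$ satisfies

$$b(R)\le u_s+\min\{(k-1)u_s,\ p_0\}. \tag{12}$$

We must bound the excess $\beta(R)-c(R)=b(R)-u_s-e(R)$. Let $h\in R\cup\{s\}$ attain $\mu(R)$. If $k=1$ or $h=s$, the excess is nonpositive by (12). If $h=1$, then (11) gives $b(R)\le u_s+\min\{(k-1)u_1,p_0\}$, and the excess is again nonpositive.

In the remaining case, $k\ge2$ and $h$ is a receiver other than 1. Then $b_h\le\min\{u_h,p_0\}\le e(R)$. Applying (12) to $R\setminus\{h\}$ bounds the excess by $\min\{(k-2)u_s,p_0\}$. This is zero for $k=2$, at most $(3p_0+u_s)/4$ for $k=3$, and at most $kp_0/4$ for $k\ge4$. In each case it is at most $c(R)/4$. ∎

**Theorem 3:** For all $N$ and $C$,

$$\tfrac45\,\mathcal T(C)\subseteq\mathcal B(C).$$

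Consequently $\frac45\iota\in\mathcal B(C)$ and $\frac45\rho\in\mathcal B(C)$ for every scheme, for any independent sources and any distortion measures. The inclusion fails in some network for every constant larger than $4/5$.

*Proof:* Let $x\in\mathcal T(C)$ and fix prices. For each $s$, sort the receivers by $x^s$ and take $\beta^s$ from Lemma 4. Its first property gives $\Lambda_s(x^s)\le\beta^s\cdot x^s$, and its second gives $\alpha_s(\frac45\beta^s)=0$. By Lemma 1(a),

$$\sum_s\Lambda_s\big(\tfrac45x^s\big)\le\sum_s\tfrac45\beta^s\cdot x^s\le p\cdot C .$$

Lemma 1(b) proves the inclusion, and Theorem 2 gives the consequence.

For tightness, take one source with uplink 1, two receivers with uplink 0, and $K\ge2$ relays with uplink $2/K$ each. Send rate $1/K$ through each relay to the two receivers. This shows that $x^\circ=(1,1,1/K,\dots,1/K)$ lies in $\mathcal T(C)$.

Now give the relays price 1 and all other peers price 2, so that $p\cdot C=4$. Reaching the two receivers costs 4, and reaching everyone costs $K+3$. A vector $(y,y,z,\dots,z)\in\mathcal B(C)$ with $y\ge z$ therefore satisfies

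$$4y+(K-1)z\le4. \tag{13}$$

So a multiple of $x^\circ$ in $\mathcal B(C)$ has factor at most $4/(5-1/K)$, which tends to $4/5$. ∎

*Remarks:* The case $K=2$ is the example of Section I. There $(1,1,\frac12,0)$ and $(1,1,0,\frac12)$ lie in $\mathcal B(C)$, while their midpoint violates (13). Thus $\mathcal B$, which [1] treats as convex, is convex for each fixed ordering but not as a whole.

### B. An Additive Bound for Squared Error

At high rates, a fifth of the rate is a large loss in PSNR. We obtain a second bound by applying Theorem 1 to a chain of noisy copies of each source. The next lemma supplies the rewards.

**Lemma 5:** Put $\gamma_1=u_s$ and $\gamma_r=\min\{\mu(G_r),p_0\}$ for $r\ge2$. For $j\ge0$, let $\beta^j=\gamma+p_0\mathbf 1_{G_j}$, with $G_0=\emptyset$. Then

$$\alpha_s(\beta^j)=\sum_{r\le j}(\gamma_r+p_0)-c(G_j).$$

*Proof:* We show that $R=G_j$ maximizes $\beta^j(R)-c(R)$. For $j=0$, this follows from $\gamma(R)\le u_s+|R|p_0\le c(R)$ for nonempty $R$.

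Let $j\ge1$ and $z=\min\{\mu(G_j),p_0\}$. Then $\gamma_r\ge z$ on $G_j$, and $e_j=\min\{(j-1)z,p_0\}$. The value at $G_j$ is $\gamma(G_j)-u_s-e_j\ge0$, so the empty set is no better. For nonempty $R$, (2) turns the claim into

$$e(R)+\gamma(G_j\setminus R)+\sum_{r\in R\setminus G_j}(p_0-\gamma_r)\ge e_j. \tag{14}$$

Every term on the left is nonnegative, because $1\in G_j$.

Suppose $|R|=1$ or $\mu(R)\ge\mu(G_j)$. Then $e(R)\ge\min\{(|R|-1)z,p_0\}$ and $\gamma(G_j\setminus R)\ge z|G_j\setminus R|$. Since $|R|+|G_j\setminus R|\ge j$, (14) holds.

Otherwise $|R|\ge2$ and $\mu(R)=u_h$ for some $h\in R\setminus G_j$. Then $\gamma_h\le\min\{u_h,p_0\}\le e(R)$. The left side of (14) is at least $e(R)+p_0-\gamma_h\ge p_0\ge e_j$. ∎

**Theorem 4:** Let the sources be independent real random vectors with finite second moments. Suppose a scheme achieves mean squared errors per sample of at most $D_r^s>0$, and let $\rho$ be the corresponding rate-distortion rates. Then

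$$\big((\rho_r^s-\tfrac12)^+\big)_{r\ne s}\in\mathcal B(C).$$

Moreover, $\rho\in\mathcal B(C+C')$ for every $C'\ge0$ with $C'(N)\ge\sum_{s}\sum_{r\ne s}\min\{\rho_r^s,\frac12\}$.

*Proof:* Fix prices and a source $s$, and drop the index $s$ from $X$, $\rho$ and $D$. Sort the receivers so that $\rho_1\ge\dots\ge\rho_k>0$ and the remaining rates are zero.

Let $\Gamma(\theta)$ be a standard Brownian motion in $\mathbb R^n$, independent of everything else. Put $J(\theta)=\frac1nI(X;X+\Gamma(\theta))$. For $0<\theta<\theta'$ we have $0\le J(\theta)-J(\theta')\le\frac12\log(\theta'/\theta)$, so $J$ is continuous and nonincreasing. Finite variance gives $J(\theta)\to0$ as $\theta\to\infty$. Also $J(D_r)\ge\rho_r$, since $X+\Gamma(D_r)$ is a reconstruction with distortion $D_r$.

For $r\le k$, let $\theta_r$ be the largest solution of $J(\theta)=\rho_r$. Then $\theta_r\ge D_r$ and $\theta_1\le\dots\le\theta_k$. Set $\tilde X_r=X+\Gamma(\theta_r)$, so that $I(X;\tilde X_r)=n\rho_r$. The variables of the scheme, followed by $X,\tilde X_1,\dots,\tilde X_k$, form a Markov chain.

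Let $\hat X_r$ be the reconstruction at $r$. The vector $\tilde X_r-\hat X_r$ has second moment at most $D_r+\theta_r$ per sample. The Gaussian maximum entropy bound gives

$$I(X;\tilde X_r\mid V_r)\le\frac n2\log\frac{D_r+\theta_r}{\theta_r}\le\frac n2 .$$

With (3) and the Markov property, this yields

$$I(Z_r;\tilde X_r)\ge n\big(\rho_r-\min\{\rho_r,\tfrac12\}\big),\qquad I(Z_r;X)\ge n\rho_r. \tag{15}$$

Give $s$ the chain $\tilde X_k,\dots,\tilde X_1,X$, with the rewards $\beta^k\ge\dots\ge\beta^1\ge\beta^0$ of Lemma 5. By the chain rule and the Markov property, its contribution to the left side of (5) is

$$\sum_r\gamma_rI(Z_r;X)+p_0\sum_{r\le k}I(Z_r;\tilde X_r)\ \ge\ n\sum_{r\le k}(\gamma_r+p_0)\rho_r-np_0\sum_{r\le k}\min\{\rho_r,\tfrac12\},$$

where we used (15).

Write $A_j=\alpha_s(\beta^j)$, so that $0=A_0\le A_1\le\cdots$. After summation by parts, the contribution of $s$ to the last sum in (5) is

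$$\sum_{j=1}^k(A_j-A_{j-1})I(W_s;\tilde X_j)\le n\sum_{j=1}^k(A_j-A_{j-1})\rho_j=n\sum_{j\le k}(\gamma_j+p_0)\rho_j-n\Lambda_s(\rho^s).$$

Here the inequality is data processing and the equality is Lemma 5.

Make this construction independently for every source. Theorem 1 then gives

$$\sum_s\Lambda_s(\rho^s)\le p\cdot C+p_0\sum_s\sum_{r\ne s}\min\{\rho_r^s,\tfrac12\}. \tag{16}$$

Since $p\cdot C'\ge p_0C'(N)$, Lemma 1(b) proves the second assertion.

For the first assertion, $c_s(R)\ge|R|p_0$ implies

$$\Lambda_s(\rho^s)-\Lambda_s\big((\rho^s-\tfrac12)^+\big)=\int_0^{1/2}c_s(\{r:\rho_r^s>\tau\})\,d\tau\ge p_0\sum_{r\ne s}\min\{\rho_r^s,\tfrac12\}.$$

Sum over $s$, subtract from (16), and apply Lemma 1(b). ∎

### C. The Case of Gaussian Sources

Let the sources be independent, memoryless and Gaussian, with variances $\sigma_s^2>0$. Let $\mathcal G(C)$ be the closure of the set of $x\ge0$ for which some scheme achieves mean squared errors at most $\sigma_s^2\,2^{-2x_r^s}$. These distortions have $\rho=x$. One bit of $x_r^s$ corresponds to $20\log_{10}2\approx6.02$ dB of PSNR.

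We use the successive refinability of such a source [9]. For any finite list of layer rates, there are layered codes in which every initial set of layers, of total rate $y$, asymptotically achieves distortion $\sigma_s^2\,2^{-2y}$. Thus layered coding on two-hop trees achieves all of $\mathcal B(C)$.

**Corollary 2:** We have $\mathcal B(C)\subseteq\mathcal G(C)\subseteq\mathcal T(C)$, and the following hold.

(a) Given any scheme, layered coding on two-hop trees achieves, with the same uplinks, a PSNR at most 3.02 dB lower for every source at every receiver.

(b) In Hausdorff distance, $\mathcal G(\lambda C)/\lambda$ tends to $\mathcal B(C)$ as $\lambda\to\infty$, and to $\mathcal T(C)$ as $\lambda\to0$.

*Proof:* The inclusions follow from successive refinability and Theorem 2. By Theorem 4, $x\in\mathcal G(C)$ implies $(x-\frac12)^+\in\mathcal B(C)$. This proves (a), because $10\log_{10}2<3.02$. It also proves the first limit, because $\mathcal B(\lambda C)=\lambda\mathcal B(C)$.

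For the second limit, take $x\in\mathcal T(C)$ with tree rates $\xi$. Put $\Xi_s=\sum_{m\in s}\xi_m\le C_s$, and ignore sources with $\Xi_s=0$. Let each tree $m\in s$ describe its own fraction $\xi_m/\Xi_s$ of the samples, at $\lambda\Xi_s$ bits per described sample. This fits the uplinks $\lambda C$. The asymptotic distortion at $r$ is at most

$$\sigma_s^2\Big(1-\frac{x_r^s}{\Xi_s}\big(1-2^{-2\lambda\Xi_s}\big)\Big). \tag{17}$$

The corresponding rate is at least $\lambda x_r^s\,\kappa(\lambda\Xi_s)$, where $\kappa(y)=(1-2^{-2y})/(2y\ln2)$. As $\lambda\to0$, the factor $\kappa(\lambda\Xi_s)$ tends to 1 uniformly in $x$. ∎

*Remarks:* By the low-rate limit, the factor $4/5$ is tight even for Gaussian sources. An additive loss is also unavoidable. Take the network of Theorem 3 with $K=2$, scaled by a large $\lambda$. By (17), the rates $(\lambda,\lambda,z,z)$ are achievable with $z\to\frac12$. By (13), lowering all of them by $\delta$ reaches $\mathcal B(\lambda C)$ only if $\delta\ge z/5$. The best constant in Theorem 4 therefore lies between $1/10$ and $1/2$. We do not determine it.

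## V. CHOOSING THE RECEIVER ORDERING

Let $U(x)=\sum_s\sum_{r\ne s}U_r^s(x_r^s)$, where each $U_r^s$ is concave, nondecreasing and upper semicontinuous. Assume that $U^*=\max_{x\in\mathcal T(C)}U(x)$ is finite. By Theorem 2, $U^*$ bounds $U(\iota)$ and $U(\rho)$ for every scheme.

There are exponentially many trees, but $\mathcal T(C)$ has a description of size $O(|N|^3)$. Let $y_h^s$ be the rate that $s$ sends to $h$, and let $y_{hr}^s$ be the part of it that $h$ forwards to $r$, for distinct $s,h,r$. The constraints are $x\ge0$ and

$$0\le y_{hr}^s\le y_h^s,\qquad x_r^s\le y_r^s+\sum_hy_{hr}^s,\qquad\sum_hy_h^v+\sum_{s,r}y_{vr}^s\le C_v. \tag{18}$$

Tree rates give a solution of (18) once each depth-1 tree is split into single links. Conversely, for $0\le\tau<y_h^s$, give rate $d\tau$ to the tree with relay $h$ that reaches $\{h\}\cup\{r:y_{hr}^s>\tau\}$. This realizes any solution of (18).

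---
**Algorithm 1: Receiver Ordering and Layer Rates**

1. Maximize $U(x)$ subject to (18). Let $x^*$ be an optimum.
2. For each source $s$, order the receivers by decreasing $x_r^{*s}$.
3. For each layer of this ordering, build its depth-1 tree and one depth-2 tree for every relay $h\ne s$.
4. Maximize $U$ over feasible rates of these trees, crediting each receiver only with the layers assigned to it.

---

Step 4 is a concave program with $O(|N|^2)$ trees per source.

**Theorem 5:** Algorithm 1 achieves utility at least $U(\frac45x^*)$. Suppose further that $U_r^s(x)=w_r^s\log x$ with $w_r^s\ge0$, where terms of weight zero are omitted, and let $w=\sum_{s,r}w_r^s$. Then:

(a) Algorithm 1 achieves at least $U^*-w\log\frac54$.

(b) Running Steps 3 and 4 with the receivers ordered by decreasing $w_r^s$ achieves at least $U^*-w\log\frac43$.

*Proof:* By Theorem 3, $\frac45x^*\in\mathcal B(C)$. This vector has the ordering chosen in Step 2, so it is feasible in Step 4. That proves the first claim and (a).

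For (b), we may assume that $x^*$ vanishes wherever the weight is zero. For each $s$, permute the remaining entries of $x^{*s}$ into the order of the weights, and call the result $\tilde x$. The rearrangement inequality gives $U(\tilde x)\ge U^*$. It remains to show that $\frac34\tilde x\in\mathcal B(C)$.

Fix prices. For $|R|=k\ge1$, we have

$$e(R)\le\min\{(k-1)u_s,p_0\}\le\tfrac13(kp_0+u_s).$$

By (2), $kp_0+u_s\le c_s(R)\le\frac43(kp_0+u_s)$. Let $\beta^s$ equal $p_0$ at every receiver, plus $u_s$ at one receiver with the largest entry of $x^{*s}$. The lower bound on $c_s$ gives $\alpha_s(\beta^s)=0$. The upper bound gives

$$\Lambda_s(\tilde x^s)\le\tfrac43\Big(p_0\sum_rx_r^{*s}+u_s\max_rx_r^{*s}\Big)=\tfrac43\,\beta^s\cdot x^{*s}.$$

Lemma 1(a) now yields $\sum_s\Lambda_s(\frac34\tilde x^s)\le p\cdot C$, and Lemma 1(b) completes the proof. ∎

## VI. CONCLUSION

For independent sources on an uplink-constrained full mesh, two-hop routing matches the information rates of every conferencing scheme. Requiring the delivered data to be layered costs at most one fifth of each receiver's rate, and this is tight. Under squared error it also costs at most half a bit per sample, which is about 3 dB for Gaussian sources. These bounds apply at once to MDC, transcoding, coding across videos and longer relay paths, and they do not depend on the size of the conference. The best additive constant and the exact Gaussian region at intermediate rates remain open.

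## REFERENCES

[1] M. Ponec, S. Sengupta, M. Chen, J. Li, and P. A. Chou, "Optimizing multi-rate peer-to-peer video conferencing applications," *IEEE Trans. Multimedia*, vol. 13, 2011.

[2] J. Li, P. A. Chou, and C. Zhang, "Mutualcast: An efficient mechanism for content distribution in a P2P network," in *Proc. ACM SIGCOMM Asia Workshop*, 2005.

[3] D. M. Chiu, R. W. Yeung, J. Huang, and B. Fan, "Can network coding help in P2P networks?" in *Proc. NetCod*, 2006.

[4] S. Sengupta, M. Chen, P. A. Chou, and J. Li, "On optimality of routing for multi-source multicast communication scenarios with node uplink constraints," in *Proc. IEEE ISIT*, 2008.

[5] B. Karagöz, S. Yavuz, T. Ho, and M. Effros, "Multi-resolution video streaming in peer-to-peer networks," arXiv:1304.1858, 2013.

[6] E. Kurdoglu, Y. Liu, and Y. Wang, "Dealing with user heterogeneity in P2P video conferencing: Layered coding versus receiver partitioning," Tech. Rep., Polytechnic Institute of NYU.

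[7] N. Sarshar and X. Wu, "Joint network-source coding: An achievable region with diversity routing," arXiv:cs/0511048, 2005.

[8] C. Tian, J. Chen, S. N. Diggavi, and S. Shamai, "Optimality and approximate optimality of source-channel separation in networks," *IEEE Trans. Inform. Theory*, vol. 60, 2014; arXiv:1004.2648.

[9] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inform. Theory*, vol. 37, 1991.

[10] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, 1980.

[11] L. Lastras and T. Berger, "All sources are nearly successively refinable," *IEEE Trans. Inform. Theory*, vol. 47, 2001.

[12] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inform. Theory*, vol. 39, 1993.

[13] S. Liu, Z. Li, and B. Li, "A transcript inequality and a contraction bound for undirected multiple-unicast networks," arXiv:2612.30597, 2026.

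[14] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*. Springer, 1983.

[15] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inform. Theory*, vol. 60, 2014.
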